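\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsmath,amsthm}

\newcommand{\eproof}{\hfill\rule{2.2mm}{3.0mm}\medskip}
\newcommand{\Proof}{\noindent {\bf Proof.~~}}
\newcommand{\R}{{\mathbb R}}
\newcommand{\C}{{\mathbb C}}
\newcommand{\F}{{\mathbb F}}
\newcommand{\A}{{\mathcal A}}
\newcommand{\G}{{\mathcal G}}
\newcommand{\M}{{\mathcal M}}
\newcommand{\LL}{{\mathbf L}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\Tr}{\operatorname{Tr}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\norm}[1]{\lVert#1\rVert}

\newtheorem{prop}{Proposition}[section]
\newtheorem{lem}[prop]{Lemma}
\newtheorem{theo}[prop]{Theorem}
\theoremstyle{definition}
\newtheorem{defi}{Definition}[section]
\newtheorem{remark}[prop]{Remark}
\numberwithin{equation}{section}

\begin{document}
\baselineskip 18pt
\title[Matrix Recovery at the Critical Measurement Number]{Lower bounds for almost everywhere matrix recovery at the critical measurement number}
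\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $1\le r<q\le p$ and $K=r(p+q-r)$. Almost every $p\times q$ matrix of rank $r$ is determined by $K+1$ generic linear measurements, and also by $K$ specially designed ones. We ask how many of $K$ such measurements can be generic, when the others may be designed after the generic ones are known. Over both $\R$ and $\C$, we prove that $r(p-r)$ of them can be generic and that $rp+1$ cannot. The exact answer is $r(p-r)$ when $r=1$ and $q\ge 3$, and when $p=q\ge 800r^5$. To treat the real case we prove that a real ensemble, of any size, determines almost every real matrix of rank $r$ if and only if it determines almost every complex one.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{Almost Everywhere Matrix Recovery}

Let $\F=\R$ or $\C$. An ensemble $\A=(A_j)_{j=1}^N$ of matrices in $\F^{p\times q}$ defines the measurement map
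\[
   \LL_\A(P)=\bigl(\Tr(A_1^TP),\dots,\Tr(A_N^TP)\bigr)^T .
\]
Write $\M_r(\F)$ for the variety of matrices in $\F^{p\times q}$ of rank at most $r$. Throughout the paper
\[
   1\le r<q\le p,\qquad K:=\dim\M_r(\F)=r(p+q-r).
\]
Following Rong, Wang and Xu \cite{RWX}, we say that $\A$ has the {\em almost everywhere rank $r$ matrix recovery property} over $\F$ if almost every $P\in\M_r(\F)$ is the only element of $\M_r(\F)$ with measurements $\LL_\A(P)$. It is proved in \cite{RWX} that no ensemble with $N<K$ has this property, and that a generic ensemble with $N>K$ has it, even if the ranks of the $A_j$ are prescribed.

\subsection{The Critical Measurement Number}

For $N=K$, it is conjectured in \cite{RWX} that ensembles with the property exist but are not dense. The entries in the first $r$ rows and the first $r$ columns give an example. So one measurement can be saved by design. We study how much of the genericity has to be given up to save it.

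\begin{defi}
A {\em minimal ensemble} over $\F$ is an ensemble of exactly $K$ matrices in $\F^{p\times q}$ with the almost everywhere rank $r$ matrix recovery property over $\F$. For $1\le m\le K$, a tuple $(A_1,\dots,A_m)$ is {\em extendable} over $\F$ if there are $A_{m+1},\dots,A_K$ such that $(A_j)_{j=1}^K$ is a minimal ensemble over $\F$.
\end{defi}

The added matrices are unrestricted and may depend on $A_1,\dots,A_m$ in any way. The question is: {\em for which $m$ is a generic $m$-tuple extendable?}

\subsection{Related Work}

Recovery of {\em every} matrix of rank $r$ was studied in \cite{ENP,Xu15}. In that problem the field matters: Xu \cite{Xu15} found $11$ real measurements that determine every real $4\times4$ matrix of rank one, whereas $12$ are needed over $\C$.

Breiding, Gesmundo, Micha{\l}ek and Vannieuwenhoven \cite{BGMV} treat almost everywhere recovery on general irreducible varieties. They note that with exactly $K$ generic measurements the number of complex solutions is the degree of the variety. This answers our question for $m=K$ and $\F=\C$, and over $\R$ it bounds the number of solutions from above. For complex phase retrieval from rank one measurements, Xu \cite{Xu26} recently showed that the critical number is never sufficient. We know of no earlier obstruction to extendability for $m<K$.

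Generic uniqueness passes from $\C$ to $\R$ by a standard argument, see \cite{KTT,RWX}. Lower bounds need the opposite implication. The closest result is due to Gortler and Thurston \cite{GT}: a graph is generically globally rigid in Euclidean space if and only if it is so in complex space. Their proof uses the stress matrix characterization of global rigidity, which is not available for arbitrary measurements.

\subsection{Our Contribution}

The main result determines the threshold exactly for rank one, and for square matrices whose size is large compared with the rank.

\begin{theo}\label{theo-exact}
Let $\F=\R$ or $\C$, and assume one of the following:
\begin{itemize}
\item[\rm (A)] $r=1$ and $p\ge q\ge3$;
\item[\rm (B)] $r\ge2$ and $p=q\ge 800r^5$.
\end{itemize}
Then a generic tuple in $(\F^{p\times q})^m$ is extendable over $\F$ if $m\le r(p-r)$, and is not extendable over $\F$ if $r(p-r)<m\le K$.
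\end{theo}

In these cases at least $rq$ of the $K$ measurements must be designed, and measuring the first $r$ rows is an optimal design. For all sizes, and for measurement matrices of prescribed ranks, we locate the threshold to within $r^2$.

\begin{theo}\label{theo-all}
Let $\F=\R$ or $\C$, and let $1\le r_j\le q$ for $1\le j\le m$. A generic tuple in $\M_{r_1}(\F)\times\dots\times\M_{r_m}(\F)$ is extendable over $\F$ if $m\le r(p-r)$, and is not extendable over $\F$ if $rp<m\le K$.
\end{theo}

For $p=q$ and $r=o(p)$ both bounds are $(\frac12+o(1))K$. Theorem \ref{theo-all} is much stronger than the non-density conjectured in \cite{RWX}. Over either field, the projection of the set of minimal ensembles to any $rp+1$ of the $K$ matrices lies in a proper subvariety. We do not determine the exact threshold in general, and it is not always $r(p-r)$ (Remark \ref{rem-small}).

The real cases of both theorems rest on the next result. It says that, unlike in the example of \cite{Xu15}, no ensemble gains anything from the real field.

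\begin{theo}\label{theo-field}
Let $\A\in(\R^{p\times q})^N$, with $N$ arbitrary. Then $\A$ has the almost everywhere rank $r$ matrix recovery property over $\R$ if and only if it has it over $\C$. In that case there is a rational map that sends $\LL_\A(P)$ to $P$ for almost every $P\in\M_r(\R)$.
\end{theo}

Section 2 collects the tools. In Section 3 we prove Theorem \ref{theo-field} for all quadratically parametrized varieties, and then show that a certain negative power of $\norm{\LL_\A}$ fails to be integrable for every minimal ensemble. In Section 4 we show that generic measurements force this power to be integrable, which gives Theorems \ref{theo-all} and \ref{theo-exact}.

\section{Background from algebraic geometry and analysis}

A property holds for a {\em generic} point of an irreducible variety if it holds outside a proper subvariety. We write $\M_\rho=\M_\rho(\C)$. This is an irreducible variety of codimension $(p-\rho)(q-\rho)$ in which the real points are Zariski dense. At a point of rank $\rho$ it is smooth, and its tangent vectors have rank at most $2\rho$.

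We use the following standard facts \cite{Harris,BCR}. Images of constructible sets are constructible, and so is the locus over which the fibers of a constructible set have a given dimension. A constructible subset of an irreducible complex variety either lies in a proper subvariety or contains the complement of one. A generically injective morphism is birational onto its image. The dimension of a semialgebraic set equals that of its complex Zariski closure and is preserved by injective semialgebraic maps.

We also need two facts about integrability. The first is a case of the semicontinuity theorem of Demailly and Koll\'ar, applied to $\log\norm{g}$.

\begin{lem}[{\cite[Theorem 0.2]{DK}}]\label{lem-semi}
Let $g_\nu,g:\C^d\to\C^k$ be holomorphic, with $g_\nu\to g$ locally uniformly, and let $0<c<c'$. If $\norm{g}^{-2c'}$ is integrable near $0$, then so is $\norm{g_\nu}^{-2c}$ for all large $\nu$.
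\end{lem}

\begin{lem}\label{lem-density}
Let $W$ be a complex manifold, $z_0\in W$, and $\psi:W\to\C^k$ holomorphic. Assume that for each $c\in\C^k\setminus\{0\}$ the function $c^T\psi$ either has nonzero differential at $z_0$, or has Hessian of rank greater than $2k$ there. If $u\ge0$ is locally integrable on $\C^k$, then $u\circ\psi$ is integrable near $z_0$.
\end{lem}
\Proof Work in a chart at $z_0$ and fix a unit vector $c_0$. The real function ${\rm Re}(c_0^T\psi)$ is either noncritical at $z_0$, or its Hessian is nondegenerate on some real subspace of dimension $4k+2$. In the first case integrate by parts. In the second apply stationary phase along this subspace, with $c$ and the other variables as parameters \cite[Theorem 7.7.6]{Hor}. In both cases there is a neighborhood $U$ of $z_0$ such that, for each $\chi\in C_c^\infty(U)$,
\[
   \int e^{i\tau{\rm Re}(c^T\psi)}\chi=O(\tau^{-2k-1}),\qquad \tau\to\infty,
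\]
uniformly for $c$ near $c_0$. By compactness of the sphere, a single $\chi\ge0$ with $\chi(z_0)>0$ works for all unit vectors $c$. So the image under $\psi$ of the measure $\chi\,dz$ has an integrable Fourier transform on $\C^k=\R^{2k}$. It therefore has a bounded density with compact support, and the lemma follows.
\eproof

\section{Minimal Ensembles: General Results}

\subsection{Real and complex recovery}

The next proof uses the midpoint identity for quadratic maps. In rigidity theory this identity is called the averaging principle, and it is combined with complex rescaling in \cite[Section 6]{GT}. Here we apply it to pairs of conjugate solutions.

\begin{theo}\label{theo-quadratic}
Let $\varphi:\C^d\to\C^n$ be a polynomial map of degree at most two with real coefficients, whose image $\M$ is a variety. Let $\LL:\C^n\to\C^N$ be linear with real coefficients. Then $\LL$ has the almost everywhere recovery property on $\M\cap\R^n$ if and only if it has it on $\M$.
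\end{theo}
\Proof The variety $\M$ is irreducible, and $\M\cap\R^n\supseteq\varphi(\R^d)$ is Zariski dense in it. Set
\[
  \Sigma_\F:=\bigl\{P\in\M\cap\F^n:\ \LL(Q)=\LL(P)\text{ for some }Q\in\M\cap\F^n,\ Q\ne P\bigr\}.
\]
The set $\Sigma_\R$ is semialgebraic and $\Sigma_\C$ is constructible. Hence almost everywhere recovery over $\F$ holds exactly when $\Sigma_\F$ is not Zariski dense in $\M$. Since $\Sigma_\R\subseteq\Sigma_\C$, one implication is clear.

Suppose now that the Zariski closure $S$ of $\Sigma_\R$ is a proper subvariety of $\M$. We claim that
\begin{equation}\label{eq-claim}
   Q\in\M\setminus\R^n\ \text{ and }\ \LL(Q)\in\R^N\quad\Longrightarrow\quad Q\in S.
\end{equation}
Write $Q=\varphi(a+ib)$ with $a,b\in\R^d$, and expand
\[
   \varphi(a+tb)=\varphi(a)+tw+t^2v,\qquad w,v\in\R^n .
\]
Then $w={\rm Im}\,Q$, so $w\ne0$ and $\LL(w)=0$. For real $t\neq0$ the real points $\varphi(a+tb)$ and $\varphi(a-tb)$ differ by $2tw$, and so they belong to $\Sigma_\R$. A polynomial vanishing on $\Sigma_\R$ thus vanishes at $\varphi(a+tb)$ for all $t\in\C$. Taking $t=i$ proves \eqref{eq-claim}.

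As $\LL$ is injective on $(\M\cap\R^n)\setminus S$, we have $\dim\LL(\M)=\dim\M>\dim\LL(S)$. Hence
\[
   U:=\bigl\{P\in\M:\ \LL(P)\text{ is not in the Zariski closure of }\LL(S)\bigr\}
\]
is a nonempty Zariski open subset of $\M$. Let $P\in U$ be real, and let $Q\in\M$ satisfy $\LL(Q)=\LL(P)$. Then $Q\notin S$. So $Q$ is real by \eqref{eq-claim}, and $Q=P$ because $Q\notin\Sigma_\R$. Thus the constructible set $\Sigma_\C$ misses the Zariski dense set $U\cap\R^n$, and it cannot be Zariski dense.
\eproof

\noindent{\bf Proof of Theorem \ref{theo-field}.}~~Apply Theorem \ref{theo-quadratic} to $\varphi(X,Y)=XY^T$, with $X\in\C^{p\times r}$ and $Y\in\C^{q\times r}$. The last assertion holds because a generically injective map is birational onto its image.
\eproof

\begin{remark}
Theorem \ref{theo-quadratic} also covers the other two models in \cite{RWX}. With $\varphi(X)=XX^T$ it compares real symmetric and complex symmetric matrices of rank at most $r$. With $\varphi(X,Y)=(X+iY)(X-iY)^T$, written in a basis of Hermitian matrices, it compares Hermitian and arbitrary complex matrices of rank at most $r$.

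The theorem fails in degree three. The points $(a^3,a^2b,ab^2,b^3)$ form the variety of $2\times3$ Hankel matrices of rank at most one. The first and last coordinates determine every real point, but a generic complex fiber has three points.
\end{remark}

\subsection{An obstruction to minimality}

Set
\[
   E:=\C^{p\times r}\times\C^{q\times r},\qquad
   \Omega:=\{(X,Y)\in E:\ X\ne0,\ \rank Y=r\}.
\]
The following criterion is an analytic form of the Noether--Fano inequality of birational geometry (see \cite{KSC}). We prove it directly, by computing one volume in two ways.

\begin{prop}\label{prop-obstruction}
Let $\A$ be a minimal ensemble over $\C$. Then $A_1,\dots,A_K$ are linearly independent, and $\norm{\LL_\A(XY^T)}^{-2rp}$ is not locally integrable on $\Omega$.
\end{prop}
\Proof Define $\Phi:\C^{p\times r}\times\C^{r\times(q-r)}\to\C^K$ by $\Phi(X,Z)=\LL_\A(X[I_r,Z])$. Its source has dimension $K$, and $(X,Z)\mapsto X[I_r,Z]$ is birational onto $\M_r$. So $\Phi$ is birational. In particular it is dominant, and the $A_j$ are linearly independent.

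Let $J$ be the complex Jacobian determinant of $\Phi^{-1}$. Since $\Phi(tX,Z)=t\Phi(X,Z)$, the nonzero rational function $J$ is homogeneous of degree $rp-K=-r(q-r)<0$. Therefore $J$ has a pole along a hypersurface, and this hypersurface is a cone. Near a generic point of it $|J|^2$ is not integrable. Hence
\begin{equation}\label{eq-infinite}
   \vol\{\norm{\Phi}<1\}=\int_{\norm{y}<1}|J(y)|^2\,dy=\infty .
\end{equation}

For an $r$-dimensional subspace $V\subset\C^q$, let $\M_V$ be the space of $p\times q$ matrices with rows in $V$, equipped with the Frobenius norm. It has complex dimension $rp$. Let $\nu(V)\in(0,\infty]$ be the volume of $\{P\in\M_V:\norm{\LL_\A(P)}<1\}$. Polar coordinates give
\[
   \int_{P\in\M_V,\ 1\le\norm{P}\le2}\norm{\LL_\A(P)}^{-2rp}\,dP=(2rp\log2)\,\nu(V).
\]
If the columns of $Y$ span $V$, then $X\mapsto XY^T$ is an isomorphism onto $\M_V$ with real Jacobian $\det(Y^*Y)^p$.

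Suppose that $\norm{\LL_\A(XY^T)}^{-2rp}$ is locally integrable on $\Omega$. Integrate it over the compact set given by $I_r\preceq Y^*Y\preceq4I_r$ and $1\le\norm{XY^T}\le2$. This yields
\[
   \int_{I_r\preceq Y^*Y\preceq4I_r}\nu({\rm span}\,Y)\,\det(Y^*Y)^{-p}\,dY<\infty .
\]
The domain and the weight are invariant under the unitary group of $\C^q$. So $\nu$ is integrable for the invariant measure on the Grassmannian. In the chart where $V=V_Z$ is the row space of $[I_r,Z]$, that measure is a multiple of $\det(I_r+ZZ^*)^{-q}dZ$. Since $p\ge q$,
\[
   \vol\{\norm{\Phi}<1\}=\int\frac{\nu(V_Z)\,dZ}{\det(I_r+ZZ^*)^{p}}
   \le\int\frac{\nu(V_Z)\,dZ}{\det(I_r+ZZ^*)^{q}}<\infty .
\]
This contradicts \eqref{eq-infinite}.
\eproof

\section{Cases of the Extension Problem}

By Theorem \ref{theo-field}, a real tuple that is extendable over $\R$ is extendable over $\C$. A proper subvariety of $\M_{r_1}\times\dots\times\M_{r_m}$ meets the real points in a proper real subvariety. So the negative statements of Theorems \ref{theo-exact} and \ref{theo-all} need only be proved over $\C$. It also suffices to prove each of them for the smallest $m$ in its range, because an initial segment of an extendable tuple is extendable.

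\subsection{Matrices of arbitrary size}

\mbox{}\smallskip

\noindent{\bf Proof of Theorem \ref{theo-all}.}~~Let $m\le r(p-r)$. For a generic tuple, the lower left $(p-r)\times r$ blocks of $A_1,\dots,A_m$ are linearly independent, since this open condition is met by suitable matrix units. Add matrix units until these blocks form a basis of $\F^{(p-r)\times r}$. Then add the $rq$ matrix units of the first $r$ rows. The resulting ensemble has $K$ elements.

Almost every $P\in\M_r(\F)$ equals $X[I_r,Z]$, where the top $r\times r$ block of $X$ is invertible. Any matrix of rank at most $r$ with the same first $r$ rows equals $X'[I_r,Z]$, where $X'$ and $X$ have the same top block. The other measurements impose a square homogeneous linear system on the lower block of $X'-X$. Its determinant is a polynomial in $Z$ that is nonzero at $Z=0$. Hence $X'=X$ for almost every $P$, and the ensemble is minimal.

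Now let $m=rp+1$ and $\F=\C$. Take $A_j=B_jC_j^T$, where $B_j\in\C^{p\times r_j}$ and $C_j\in\C^{q\times r_j}$ have independent standard complex Gaussian entries. Given $C_j$, the variable $\Tr(A_j^TP)$ is a centered complex Gaussian of variance $\norm{PC_j}^2$. Also $\norm{PC_j}\ge\sigma(P)|\gamma|$, where $\sigma(P)$ is the largest singular value of $P$ and $\gamma$ is a standard complex Gaussian. With $c=rp/m<1$ we obtain
\[
   {\mathbb E}\prod_{j=1}^m|\Tr(A_j^TP)|^{-2c}\le\Gamma(1-c)^{2m}\,\sigma(P)^{-2rp}.
\]
For $P=XY^T$ the right side is locally bounded on $\Omega$. By Fubini's theorem, the product on the left is almost surely locally integrable on $\Omega$. It dominates $\norm{\LL_\A(XY^T)}^{-2rp}$ for every extension $\A$. By Proposition \ref{prop-obstruction}, the tuple is almost surely not extendable.

By the facts recalled in Section 2, the extendable tuples form a constructible subset of the irreducible variety $\M_{r_1}\times\dots\times\M_{r_m}$. Having probability zero, this subset lies in a proper subvariety.
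\eproof

\subsection{Restriction to the zero set of the generic measurements}

The positive half of Theorem \ref{theo-exact} is the case $r_j=q$ of Theorem \ref{theo-all}. For the negative half we fix from now on
\[
   \F=\C,\qquad m=r(p-r)+1,\qquad\text{so that}\quad rp-m=r^2-1 .
\]
Each $B\in\C^{p\times q}$ defines a quadratic form on $E$ of rank $2r\cdot\rank B$, namely
\[
   f_B(X,Y):=\Tr(B^TXY^T)=\sum_{i=1}^r x_i^TBy_i ,
\]
where $x_i$ and $y_i$ are the columns of $X$ and $Y$. Let $\G=(A_1,\dots,A_m)$ be generic, let $G$ be its span, and set
\[
   W:=\{z\in\Omega:\ f_{A_1}(z)=\dots=f_{A_m}(z)=0\}.
\]
Bertini's theorem, applied to each rank stratum, gives the following.
\begin{itemize}
\item[(T)] If $P$ has rank $\rho\in[1,r]$ and $\LL_\G(P)=0$, then $\LL_\G$ maps the tangent space $T_P\M_\rho$ onto $\C^m$.
\end{itemize}
At a point of $\Omega$ the matrix $P=XY^T$ has some rank $\rho\ge1$, and the image of the differential of $(X,Y)\mapsto XY^T$ contains $T_P\M_\rho$. So the differentials of the $f_{A_j}$ are independent along $W$, and $W$ is a manifold.

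Suppose that $\G$ extends to a minimal ensemble $\A$, and let $H\supset G$ be the span of $\A$. We will show that $\norm{\LL_\A(XY^T)}^{-2rp}$ is locally integrable on $\Omega$, contrary to Proposition \ref{prop-obstruction}. Only points $z_0\in W$ need attention. Near $z_0$ choose coordinates $(w,z)$ with $w=(f_{A_j})_{j=1}^m$, so that $z$ is a coordinate system on $W$. For any $B_1,\dots,B_k\in H$, the map $g=(f_{B_i})_{i=1}^k$ satisfies
\[
   \norm{w}+\norm{g(0,z)}\le C\bigl(\norm{w}+\norm{g(w,z)}\bigr)\le C'\norm{\LL_\A(XY^T)}
\]
near $z_0$. Moreover, for $a>0$,
\[
   \int_{\norm{w}<1}(\norm{w}+a)^{-2rp}\,dw\le
   \begin{cases} C\,(1+|\log a|), & r=1,\\ C\,a^{-2(r^2-1)}, & r\ge2.\end{cases}
\]
It is therefore enough to find $B_1,\dots,B_k\in H$ such that
\begin{equation}\label{eq-goal}
   \left.\begin{array}{ll}\log\norm{g}&\text{if }r=1\\[1mm] \norm{g}^{-2(r^2-1)}&\text{if }r\ge2\end{array}\right\}
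   \quad\text{is locally integrable on }W .
\end{equation}

\medskip
\noindent{\bf Proof of Theorem \ref{theo-exact}(A).}~~Here $m=p<K$. A generic hyperplane section of an irreducible nondegenerate projective variety of dimension at least two is irreducible and spans the hyperplane \cite[Proposition 18.10]{Harris}. Apply this $p$ times to the Segre variety, which has dimension $p+q-2\ge p+1$. It follows that $\M_1\cap\ker\LL_\G$ is irreducible and spans $\ker\LL_\G$. The manifold $W$ is a $\C^*$-bundle over the nonzero points of this variety, so it is connected. Since $A_{p+1}\notin G$, the holomorphic function $g=f_{A_{p+1}}$ is not identically zero on $W$. Thus $\log|g|$ is locally integrable on $W$, which is \eqref{eq-goal}.
\eproof

\subsection{Square matrices of higher rank}

In this subsection
\[
   r\ge2,\qquad p=q=n\ge800r^5,\qquad s:=n-r,\qquad m=rs+1 .
\]
We need two lemmas. The first says that the forms $f_B$ keep a comparable rank on every tangent space of $W$. It holds for all $B$ at once, which is what allows the extension to depend on $\G$.

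\begin{lem}\label{lem-hessian}
Let $\G$ be generic. For every $z_0\in W$, with $T=T_{z_0}W\subset E$, and every $B\in\C^{n\times n}$,
\begin{equation}\label{eq-hessian}
   \rank B\le4\rank(f_B|_T)+2r+10 .
\end{equation}
\end{lem}
\Proof Write $z_0=(X,Y)$, and denote tangent vectors by $(\xi,\eta)$, with columns $\xi_i,\eta_i$.

{\em Points with $\rho:=\rank X<r$.} The substitutions $(X,Y)\mapsto(Xh,Yh^{-T})$, $h\in GL_r$, preserve every $f_B$. So we may assume $x_{\rho+1}=\dots=x_r=0$. For each $v\in\C^n$, the vector whose only nonzero column is $\eta_r=v$ then lies in $T$. Variations of the first $\rho$ columns of $X$ and $Y$ already produce all of $T_P\M_\rho$, where $P=XY^T$. Hence, by (T), for each $u\in\C^n$ some vector of $T$ has $\xi_r=u$. The polar form of $f_B$ pairs these two vectors to $u^TBv$. Therefore $\rank(f_B|_T)\ge\rank B$.

{\em Points with $\rank X=r$.} For any tuple $\G$ and any $z=(X,Y)$ with $\rank X=\rank Y=r$, let $T$ be the common kernel of the differentials $df_{A_j}(z)$. Call $(z,\G)$ {\em bad} if \eqref{eq-hessian} fails for some $B$. The bad pairs form a constructible set that is invariant under $GL_n\times GL_n$. This group acts transitively on the $2rn$-dimensional set of such $z$. So it suffices to show that, for $X=Y=[I_r,0]^T$, the bad tuples have codimension greater than $2rn$.

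Let $E_0\subset E$ consist of the pairs whose first $r$ rows vanish, so that $\dim E_0=2rs$. The map $A\mapsto df_A(z)|_{E_0}$ is a linear surjection onto the dual of $E_0$. The restriction of $f_B$ to $E_0$ is the form $f_{B'}$ of the lower right $s\times s$ block $B'$, and $\rank B'\ge\rank B-2r$. Put $d:=2rs-m=rs-1$. If $\G$ is bad, then $T\cap E_0$ contains a $d$-dimensional subspace $S$, and there is $B'\in\C^{s\times s}$ for which
\begin{equation}\label{eq-bad}
   \rho:=\rank B'\quad\text{and}\quad t:=\rank(f_{B'}|_S)\quad\text{satisfy}\quad\rho\ge4t+11 .
\end{equation}

Fix $\rho$ and $t$. We count the injective linear maps $v:\C^d\to E_0$ whose image $S$ admits such a $B'$. The form $f_{B'}$ has rank $2k$, where $k=r\rho$. Let $S_0\subset\C^d$ be the radical of $f_{B'}\circ v$, which has dimension $d-t$. Then $v(S_0)$ lies in a maximal isotropic subspace $I$ of $f_{B'}$, and $I$ has codimension $k$ in $E_0$. The choices of $B'$, $S_0$ and $I$ depend on $\rho(2s-\rho)$, $t(d-t)$ and $k(k-1)/2$ parameters, respectively. Once they are made, $v(S_0)\subset I$ imposes $k(d-t)$ independent linear conditions on $v$. So these maps have codimension at least
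\begin{align*}
  &k(d-t)-\frac{k(k-1)}2-t(d-t)-\rho(2s-\rho)\\
  &\qquad=\Bigl(\frac{r^2}2-1\Bigr)\rho(2s-\rho)-r\rho\Bigl(t+\frac12\Bigr)-t(d-t)\\
  &\qquad\ge rs\Bigl(\frac\rho2-2t-\frac12\Bigr)\ \ge\ 5rs .
\end{align*}
Here we used $r^2/2-1\ge r/2$, $\rho\le s$ and \eqref{eq-bad}.

Thus the subspaces $S$ satisfying \eqref{eq-bad} have codimension at least $5rs$ in the Grassmannian of $d$-planes in $E_0$, whose dimension is $dm$. For each $S$, the $m$-tuples of linear forms on $E_0$ that vanish on $S$ form a space of dimension $m^2$. Since $dm+m^2=2rsm$ is the dimension of the space of all $m$-tuples, the bad tuples have codimension at least $5rs>2rn$.
\eproof

The second lemma concerns an arbitrary large space of matrices. Its proof degenerates to a torus-fixed model, a device used for log canonical thresholds in \cite{dFEM}.

\begin{lem}\label{lem-stars}
Let $H_0\subseteq\C^{n\times n}$ be a subspace with $\dim H_0\ge rs$. There are $B_1,\dots,B_{r^2}\in H_0$ such that $g=(f_{B_i})_{i=1}^{r^2}$ makes $\norm{g}^{-2(r^2-1)}$ locally integrable on $E$.
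\end{lem}
\Proof By the Borel fixed point theorem \cite[Theorem 10.4]{Borel}, the closure of the $GL_n\times GL_n$ orbit of $H_0$ in the Grassmannian contains a subspace $H_\infty$ fixed by a Borel subgroup. The matrix units $e_ae_b^T$ have distinct torus weights. So $H_\infty$ is spanned by the matrix units indexed by the cells $(a,b)$ of a Young diagram with at least $rs$ cells.

Regard the cells as the edges of a bipartite graph on the rows and columns. We claim that this graph contains vertex-disjoint stars, each with at most $r$ edges, with $r^2$ edges in total. Let $\delta$ be the side of the largest square in the diagram. If $\delta\ge r^2$, take $r^2$ diagonal cells.

If $\delta<r^2$, the cells outside the square form $\delta$ horizontal and $\delta$ vertical arms, some possibly empty. At least $r$ of the arms have $r^2$ or more cells. Otherwise the number of cells would be at most
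\[
   \delta^2+(r-1)n+2\delta r^2<(r-1)n+3r^4\le rs .
\]
In each of $r$ such arms choose $r$ cells greedily, using distinct columns for all cells in horizontal arms and distinct rows for all cells in vertical arms. The centers of the resulting stars have index at most $\delta$, and their leaves have index greater than $\delta$. This proves the claim.

The form attached to the cell $(a,b)$ is the product $u^Tv$ of row $a$ of $X$ and row $b$ of $Y$, viewed as vectors in $\C^r$. So the $i$th star, with $k_i\le r$ edges, gives a map $g^{(i)}=(u^Tv_1,\dots,u^Tv_{k_i})$, and different stars involve disjoint variables. Under the Gaussian measure, $g^{(i)}$ has the law of $\norm{u}\gamma$, with $\gamma$ an independent standard Gaussian in $\C^{k_i}$. Hence $\norm{g^{(i)}}^{-2c}$ has finite expectation for $0<c<k_i$. The combined map $g_\infty=(g^{(i)})_i$ satisfies
\[
   \norm{g_\infty}^{-2c}\le\prod_i\norm{g^{(i)}}^{-2ck_i/r^2},
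\]
so $\norm{g_\infty}^{-2c}$ is locally integrable for all $0<c<r^2$.

Take subspaces in the orbit of $H_0$ that converge to $H_\infty$, and in them $r^2$-tuples that converge to the chosen matrix units. By Lemma \ref{lem-semi}, for one of these tuples $\norm{g}^{-2(r^2-1)}$ is integrable near $0$. By homogeneity it is locally integrable on all of $E$. A linear change of variables in $X$ and $Y$ moves the tuple into $H_0$.
\eproof

We now separate two cases, according to whether $H$ contains few or many matrices of small rank. The use of a rank condition to control an oscillatory integral is in the spirit of Birch \cite{Birch}.

\medskip
\noindent{\bf Proof of Theorem \ref{theo-exact}(B).}~~We must verify \eqref{eq-goal}. Fix $z_0\in W$ and put $T=T_{z_0}W$. We first record how to compute Hessians on $W$. Let $B\in\C^{n\times n}$, let $\ell$ be a linear form on $E$, and suppose that the restriction of $f_B+\ell$ to $W$ is critical at $z_0$. By Lagrange multipliers there is $A\in G$ such that $f_{B+A}+\ell$ is critical at $z_0$ as a function on $E$. Since $f_A$ vanishes on $W$,
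\begin{equation}\label{eq-lagrange}
   \text{the Hessian of }(f_B+\ell)|_W\text{ at }z_0\text{ has the rank of }f_{B+A}|_T .
\end{equation}
Set $R:=12r^2$.

\smallskip
{\em Case 1: $\dim(H\cap\M_R)<rs$.} The space $H/G$ has dimension $K-m=rs-1+r^2$. The closure of the image of $H\cap\M_R$ in it is a cone of dimension at most $rs-1$. So some $r^2$-dimensional subspace of $H/G$ meets this cone only at $0$. Let $B_1,\dots,B_{r^2}\in H$ represent a basis of this subspace, and let $g=(f_{B_i})_i$.

For $c\ne0$ and $A\in G$, the matrix $B=\sum_ic_iB_i+A$ has rank greater than $R$. Lemma \ref{lem-hessian} gives
\[
   \rank(f_B|_T)>\frac{12r^2-2r-10}{4}\ge2r^2 .
\]
By \eqref{eq-lagrange}, Lemma \ref{lem-density} applies to $\psi=g|_W$ with $k=r^2$. The function $\norm{y}^{-2(r^2-1)}$ is locally integrable on $\C^{r^2}$. Hence $\norm{g}^{-2(r^2-1)}$ is integrable on $W$ near $z_0$.

\smallskip
{\em Case 2: $\dim(H\cap\M_R)\ge rs$.} Take an irreducible component of $H\cap\M_R$ of dimension at least $rs$, and a smooth point of it where the rank takes its maximal value $\rho\le R$ on the component. The tangent space $H_0$ at this point lies in $H$, has dimension at least $rs$, and is tangent to $\M_\rho$. So all its elements have rank at most $2R$.

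Choose $B_1,\dots,B_{r^2}\in H_0$ and $g$ as in Lemma \ref{lem-stars}. Each $f_{B_i}$ has rank at most $4rR$. Therefore $g=\tilde g\circ\lambda$ for a polynomial map $\tilde g$ and a linear surjection $\lambda:E\to\C^k$, where
\[
   k\le4r^3R=48r^5 .
\]
By Fubini's theorem, $\norm{\tilde g}^{-2(r^2-1)}$ is locally integrable on $\C^k$. It remains to check that Lemma \ref{lem-density} applies to $\psi=\lambda|_W$.

Suppose that $c\ne0$ and that $c^T\lambda|_W$ is critical at $z_0$. The multiplier $A\in G$ in \eqref{eq-lagrange} is nonzero, because $c^T\lambda$ is a nonzero linear form. As $G$ is generic of dimension $m$, it meets $\M_\rho$ only at $0$ whenever $(n-\rho)^2\ge m$. Thus $\rank A>n-\sqrt m\ge n/2$. Lemma \ref{lem-hessian} now gives
\[
   \rank(f_A|_T)\ge\frac{400r^5-2r-10}{4}>96r^5\ge2k .
\]
So Lemma \ref{lem-density} applies, and $\norm{g}^{-2(r^2-1)}$ is integrable on $W$ near $z_0$.

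\smallskip
In both cases $g$ does not depend on $z_0$, and \eqref{eq-goal} holds. This contradicts Proposition \ref{prop-obstruction}, so $\G$ is not extendable.
\eproof

\begin{remark}\label{rem-small}
We have not optimized the bound $n\ge800r^5$, but some lower bound on $n$ in terms of $r$ is necessary. Let $\F=\C$, $p=q=n$ and $r=n-1$, so that $K=n^2-1$. Since $\dim\M_1=2n-1$, any $2n-2$ measurements annihilate some matrix $Q$ of rank one. If they are linearly independent, extend them to a basis of the annihilator of $Q$. Up to the action of $GL_n\times GL_n$, this ensemble measures all entries but one, so it is minimal. Hence $2r(n-r)$ generic measurements are extendable in this case.
\end{remark}

\end{document}
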